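# Superexponentially small levels at the hard edge of the quadratic Wishart-Sachdev-Ye-Kitaev model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, on a logarithmic scale, the low-lying spectrum of the Wishart-Sachdev-Ye-Kitaev (WSYK) Hamiltonian $W=L^\dagger L$ with a single charge $L$, quadratic in $N$ Majorana fermions with complex Gaussian couplings. Chiral random matrix theory and the $Q$-Laguerre approximation place its ground state at an energy $e^{-O(N)}$. We prove that, for circular couplings and with probability tending to one as $N\to\infty$, this energy is $N^{-N/8+o(N)}$. More generally, up to a uniform error $o(N\log N)$, the logarithms of the levels in the lower half of the spectrum are the energies of $N/2$ free fermions with linear dispersion. For fixed $0<\theta<1/8$ there are $e^{Ns(\theta)+o(N)}$ levels below $N^{-\theta N}$, with an explicit $s(\theta)>0$. The same results hold for elliptic couplings with parameter $N^{-1/2+\delta}\le k\le1$, for any fixed $\delta>0$, when the base $N$ is replaced by $k^2N$. Hence no density bounded by $e^{O(N)}E^{\alpha-1}$ with fixed $\alpha>0$, which includes the $Q$-Laguerre one, describes this part of the spectrum.

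## I. Introduction

The Sachdev-Ye-Kitaev (SYK) model [1] is one of the few strongly interacting systems whose spectrum can be studied analytically. For the Hermitian model there are now rigorous results on the global density [2], the local density [3], and the spectral edge [4,5]. Much less is known about variants with a hard edge, whose lowest levels lie far below the resolution of the moment method.

Sá and García-García [6] introduced one such variant, the WSYK model $W=L^\dagger L$, where the charge $L$ is a $\hat q$-body SYK operator with complex couplings. They approximated its spectral density by the weight of the Al-Salam-Chihara $Q$-Laguerre polynomials, which diverges as $E^{-1/2}$ at the origin. For $\hat q=3,4$ they found numerically that the lowest levels follow random matrix theory. The case $\hat q=2$ was an exception: short-range correlations looked chaotic in the bulk, but not near the hard edge. They left open both the description of this edge and the model with elliptic couplings.

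For $\hat q=2$ the *eigenvalues* of $L$ are sums of single-particle energies, and they show Poisson-like statistics [7]. The levels of $W$, however, are the squared *singular values* of $L$. Since $L$ is not normal, $W$ is an interacting quartic Hamiltonian whose spectrum is not determined by that of $L$. Singular values of non-Hermitian SYK operators have been studied numerically [8,9], and a related model of Dirac fermions is integrable [10]. We know of no earlier determination of the ground-state energy of $W$.

In this paper we locate every level of the $\hat q=2$, single-charge model up to a factor $e^{o(N\log N)}$, for circular couplings and for elliptic couplings that are not too close to real. Exponentially many levels turn out to be smaller than any exponential in $N$. This limits how far the results of Ref. [6] can be extended: at large $N$, neither the $Q$-Laguerre density nor chiral random matrix theory holds down to the ground state for $\hat q=2$.

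The proof has two parts. First, we show that $L$ is conjugate to an operator with a much smaller inverse, and that the conjugating operator is the exponential of a free Hamiltonian with linear dispersion. This bounds the levels from below. Second, we show that this bound is attained. That requires excluding cancellations among the exponentially many terms in the spectral decomposition of $L^{-1}$.

Several tools come from elsewhere. The product formula for Schur eigenvectors is due to Chalker and Mehlig [11] and to Bourgade and Dubach [12]. The conjugation is an imaginary gauge transformation in the sense of Hatano and Nelson [13]. The second part uses a regularized form of the radial isotropic position of Barthe and Forster [14], and a Fourier argument familiar from number partitioning [15].

## II. The quadratic Wishart-Sachdev-Ye-Kitaev model

Let $N=2n$ and $D=2^n$. The Majorana fermions $\gamma_1,\dots,\gamma_N$ are Hermitian $D\times D$ matrices with $\{\gamma_i,\gamma_j\}=2\delta_{ij}$. The model is

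$$
W=L^\dagger L,\qquad L=\sum_{i<j}\ell_{ij}\gamma_i\gamma_j,\qquad \ell_{ij}=\ell^{(1)}_{ij}+\mathrm ik\,\ell^{(2)}_{ij}. \tag{1}
$$

The $\ell^{(1)}_{ij}$ and $\ell^{(2)}_{ij}$ are independent centered real Gaussians of equal variance, normalized so that $\langle\operatorname{Tr}W\rangle=D$. The model is *circular* for $k=1$ and *elliptic* for $0<k<1$. We write $E_1\le\dots\le E_D$ for the eigenvalues of $W$.

We compare them with a free spectrum. For $\sigma\in\{\pm1\}^n$, set

$$
\varepsilon(\sigma)=\frac1N\sum_{j=1}^n j\,\sigma_j ,
$$

and let $\varepsilon_1\ge\dots\ge\varepsilon_D$ be these numbers in decreasing order. In particular, $\varepsilon_1=(N+2)/8$.

**Theorem.** *Fix $0<\delta\le1/2$ and a sequence $\omega_N\to\infty$. Let $N^{-1/2+\delta}\le k\le1$ and $\Lambda=\log(k^2N)$. With probability tending to one as $N\to\infty$,*

$$
\max_{1\le i\le D}\big|\log E_i+\Lambda\max(\varepsilon_i,0)\big|\le\omega_N\,N\log\log N. \tag{2}
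$$

*In particular, $E_1=(k^2N)^{-N/8+o(N)}$.*

The proof occupies Secs. III–V and the appendices. Consequences are derived in Sec. VI.

**Conventions.** Throughout, $N$ is large and the constants $C,c>0$ depend only on $\delta$. We put

$$
\Delta=\omega_NN\log\log N,\qquad \kappa=N^{1/4},\qquad m(w)=\#\{\sigma:\Lambda\varepsilon(\sigma)\ge w\}.
$$

We may assume $\omega_N\le\log\log N$, so that $N\ll\Delta\ll N\log N$. Since $\omega_N$ is arbitrary, it suffices to prove Eq. (2) with $C\Delta$ on the right.

The counting function $m$ grows quickly:

$$
m(w)\ge e^{10\kappa}\,m(w+N)\qquad(w>0). \tag{3}
$$

Indeed, by Harper's isoperimetric theorem [16], a subset $S$ of the cube with $|S|\le D/2$ has at least $c|S|/\sqrt n$ neighbors outside it. A spin flip changes $\varepsilon$ by at most $1$. We can therefore enlarge $\{\Lambda\varepsilon\ge w+N\}$ by its neighbors $\lfloor N/\Lambda\rfloor$ times without leaving $\{\Lambda\varepsilon\ge w\}$, a set of size at most $D/2$. This gains a factor $e^{c\sqrt N/\log N}\ge e^{10\kappa}$.

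We denote by $\mathcal N(K,t)$ the number of singular values of a matrix $K$ that exceed $t$. Weyl's inequality gives $\mathcal N(K+K',t+t')\le\mathcal N(K,t)+\mathcal N(K',t')$.

**Second quantization.** For $v\in\mathbb C^N$ and an antisymmetric matrix $Z$, let

$$
\gamma(v)=\sum_iv_i\gamma_i,\qquad \hat Z=\frac14\sum_{i,j}Z_{ij}\gamma_i\gamma_j .
$$

Then $[\hat Z,\gamma(v)]=\gamma(Zv)$, and $Z\mapsto\hat Z$ preserves commutators and adjoints.

Single-particle indices $a,b$ run over $\pm1,\dots,\pm n$. A *frame* is a basis $(v_a)$ with $v_a^Tv_b=\delta_{a,-b}$. It is *unitary* if also $v_{-a}=\bar v_a$. We fix a unitary frame $(f_a)$, to which the words diagonal and triangular refer. The operators $c_j^\dagger=\gamma(f_j)/\sqrt2$ define a Fock basis $|\sigma\rangle$. If $Z=\operatorname{diag}(z_a)$ with $z_{-a}=-z_a$, then $\hat Z|\sigma\rangle=\frac12\sum_j\sigma_jz_j|\sigma\rangle$.

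A complex orthogonal matrix $g$ has a lift $\hat g$ with $\hat g\gamma(v)\hat g^{-1}=\gamma(gv)$ and $|\det\hat g|=1$. It is unique and multiplicative up to phases. Real orthogonal matrices lift to unitaries, and $e^Z$ lifts to $e^{\hat Z}$.

In the polar decomposition $g=Oe^Z$, the matrix $O$ is real orthogonal and $Z$ is Hermitian and antisymmetric, with eigenvalues $\pm z_j$, $z_j\ge0$. Hadamard's inequality then gives

$$
\|\hat g\|^4=\|\hat g^{-1}\|^4=\prod_je^{2z_j}\le\det(1+g^\dagger g)\le\prod_a\big(1+|gf_a|^2\big). \tag{4}
$$

**The single-particle matrix.** Let $\tau=(1-k^2)/(1+k^2)$. Let $A$ be the antisymmetric matrix with $A_{ij}\propto\mathrm i\ell_{ij}$, scaled so that $\langle|A_{ij}|^2\rangle=1/(1-\tau^2)\le N$. Its density is proportional to $e^{-S(A)}$, where

$$
S(A)=\tfrac12\operatorname{Tr}A^\dagger A-\tfrac\tau2\operatorname{Re}\operatorname{Tr}A^2 .
$$

Since $\hat A$ is a multiple of $L$, the $i$th largest singular value of $\hat A^{-1}$ is $E_i^{-1/2}e^{O(\log N)}$.

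Label the eigenvalues of $A$ uniformly at random, subject to $\lambda_{-a}=-\lambda_a$. Choose the eigenvectors $v_a$ to form a frame with $|v_a|=|v_{-a}|$, which fixes them up to irrelevant phases. Define the orthogonal matrix $V$ by $Vf_a=v_a$. Then

$$
\hat A=\sum_\sigma z_\sigma R_\sigma\tilde R_\sigma^\dagger,\qquad z_\sigma=\frac12\sum_j\sigma_j\lambda_j,\qquad R_\sigma=\hat V|\sigma\rangle,\qquad \tilde R_\sigma=(\hat V^{-1})^\dagger|\sigma\rangle. \tag{5}
$$

## III. Single-particle eigenvectors in a random order

Let $U_1,\dots,U_n$ be independent, uniform on $[-1,1]$, and independent of $(V,\lambda)$. Put $U_{-j}=-U_j$. Apply the Gram-Schmidt procedure to the $v_a$ in order of decreasing $U_a$. This gives orthonormal vectors $e_a$ and lengths $d_a>0$ with $v_a=d_ae_a+(\text{earlier vectors})$.

The $e_a$ form a unitary frame, and $d_ad_{-a}=1$. To see this, let $F_a$ and $F_a^-$ be the spans of the $v_b$ with $U_b\ge U_a$ and $U_b>U_a$, respectively. Under the form $x^Ty$, the annihilator of $F_a^-$ is $F_{-a}$ and that of $F_a$ is $F_{-a}^-$. Hence $\bar e_a$ lies in $F_{-a}$ and is orthogonal to $F^-_{-a}$, so it equals $e_{-a}$ up to a phase. Both claims now follow from $1=v_a^Tv_{-a}=d_ad_{-a}\,e_a^Te_{-a}$.

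We can therefore write

$$
V=OXd,\qquad Of_a=e_a,\qquad d=\operatorname{diag}(d_a), \tag{6}
$$

where $O$ is real orthogonal and $X$ is orthogonal and triangular with unit diagonal. The columns of $X$ are the eigenvectors of the Schur form $T=O^{-1}AO$. We need the following facts, proved in Appendix A.

**Lemma 1.**

*(a) Given $U$, the entries $T_{ba}$ with $U_b>U_a$ are independent standard complex Gaussians, subject only to $T_{ba}=-T_{-a,-b}$. They are independent of $\lambda$.*

*(b) Given $\lambda_1$, the mean density $\varrho_1$ of the points $\lambda_b$, $b\ne\pm1$, obeys $\varrho_1(z)\le\frac2\pi\min(1,|z-\lambda_1|^2)$. For every function $g\ge0$,*

$$
\Big\langle\prod_{j\ge2}\big[1+g(\lambda_j)+g(-\lambda_j)\big]\,\Big|\,\lambda_1\Big\rangle\le\exp\int g\varrho_1 .
$$

*(c) The quantity $J=\int\varrho_1(z)|z-\lambda_1|^{-2}\,\mathrm d^2z$ satisfies $J\le2\log N+C$ and $\langle|J-\Lambda|\rangle\le C$.*

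*(d) With respect to the product of a measure in $V$ and Lebesgue measure in $\lambda$, the pair $(V,\lambda)$ has density proportional to $\prod_{i<j}|\lambda_i^2-\lambda_j^2|^4e^{-S(A)}$.*

The linear dispersion in Eq. (2) arises because $\log d_a$ is nearly linear in $U_a$. To make this precise, define

$$
h=\operatorname{diag}(\Lambda U_a/4),\qquad Y=e^{-h}Xe^{h},\qquad \Psi=\sum_{j=1}^n\big|2\log d_j-\Lambda U_j/2\big| .
$$

**Lemma 2.** *Both $\langle\Psi\rangle$ and $\langle\log\|\hat Y\|\rangle$ are at most $CN\log\log N$. Moreover, $\mathbb P(\max_a|v_a|>N^2)\le C/N$.*

*Proof.* Let $d_a(u)$ be the value of $d_a$ when $U_{\pm a}$ is reset to $\pm u$ and the other labels are kept. This is a nondecreasing step function, with $d_a(1)=|v_a|$ and $d_a(u)d_{-a}(-u)=1$ away from its jumps. It has no jump at $u=0$: when $-a$ immediately precedes $a$, the relation $T_{-a,a}=0$ gives $X_{-a,a}=0$. Put

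$$
\phi_a(u)=2\log d_a(u)-\Lambda u/2,\qquad \Omega_a=\sup_{u\le u'}\,[\phi_a(u')-\phi_a(u)] .
$$

Then $\phi_a(-u)=-\phi_{-a}(u)$. All indices $a$ are equivalent in law, so we take $a=1$ when applying Lemma 1.

Fix $0\le u<u'\le1$ and use the ordering with $U_a=u$. The components $x_b=X_{ba}$ obey $x_a=1$ and

$$
(\lambda_a-\lambda_b)x_b=\sum_{u\le U_{b'}<U_b}T_{bb'}x_{b'} .
$$

All indices involved have nonnegative labels, so by Lemma 1(a) each row contributes fresh Gaussians. Solving row by row, as in Refs. [11,12], gives

$$
\frac{d_a(u')^2}{d_a(u)^2}=\sum_{u\le U_b\le u'}|x_b|^2=\prod_{u<U_b\le u'}\Big(1+\frac{|g_b|^2}{|\lambda_a-\lambda_b|^2}\Big). \tag{7}
$$

Here the $g_b$ are independent standard complex Gaussians, independent of $\lambda$ and $U$.

Each index $b\ne\pm a$ enters this product with probability $(u'-u)/2$, and $b$ and $-b$ never enter together. Lemma 1(b) thus yields

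$$
\big\langle d_a(u')^2/d_a(u)^2\,\big|\,\lambda_a\big\rangle\le e^{(u'-u)J/2}. \tag{8}
$$

In particular, the conditional mean of $e^{\phi_a(u')-\phi_a(u)}$ is at most $e^{|J-\Lambda|/2}$.

Now divide $[0,1]$ into $\lceil\Lambda\rceil$ equal intervals. Rounding $u$ down and $u'$ up to this grid lowers $\phi_a(u')-\phi_a(u)$ by at most $1$. We bound the maximum of the exponentials over the grid by their sum and use Jensen's inequality. The supremum over $0\le u\le u'\le1$ then has mean at most

$$
1+2\log(\Lambda+2)+\tfrac12\langle|J-\Lambda|\rangle .
$$

The interval $[-1,0]$ is treated by passing to $-a$. Hence $\langle\Omega_a\rangle\le C\log\log N$.

Next take the mean logarithm of Eq. (7) with $u=0$ and $u'=1$. Drop the factors with $|\lambda_a-\lambda_b|\le1$, and use $\log(1+x)\ge x-x^2/2$ in the others. By Lemma 1(b,c),

$$
\langle\phi_a(1)-\phi_a(0)\rangle\ge\tfrac12\langle J-\Lambda\rangle-C\ge-C .
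$$

Since $\phi_a(0)+\phi_{-a}(0)=0$ and $\phi_a(1)=\phi_{-a}(1)$, we obtain $\langle\phi_a(1)\rangle\ge-C$. Moreover $\phi_a(-1)=-\phi_a(1)$, so

$$
\phi_a(1)-\Omega_a\le\phi_a(U_a)\le-\phi_a(1)+\Omega_a .
$$

Thus $\langle|\phi_a(U_a)|\rangle\le C\log\log N$, which bounds $\langle\Psi\rangle$.

For $u\ge U_a$, the sum $\sum_{U_b\le u}|X_{ba}|^2$ equals $d_a^{-2}$ times the squared distance from $v_a$ to the span of the $v_b$ with $U_b>u$. This span contains the one that defines $d_a(u)$. The sum is therefore at most $d_a(u)^2/d_a^2\le e^{\Omega_a+\Lambda(u-U_a)/2}$. Integration by parts gives

$$
|Yf_a|^2=\sum_b|X_{ba}|^2e^{-\Lambda(U_b-U_a)/2}\le(1+\Lambda)e^{\Omega_a}.
$$

The bound on $\hat Y$ follows from Eq. (4).

Finally, $|v_a|^4$ is the product of the two ratios $d_{\pm a}(1)^2/d_{\pm a}(0)^2$. Each has mean at most $CN$, by Eq. (8) and Lemma 1(c). Markov's inequality and a union bound prove the last claim. ∎

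One consequence is that the eigenvalues can be moved slightly, with the eigenvectors held fixed, at little cost in probability.

**Lemma 3.** *For fixed $\xi\in\mathbb C^n$ with $|\xi|\le N^{-9}$, the laws of $(V,\lambda)$ and $(V,\lambda+\xi)$ differ by at most $C/N$ in total variation. The same holds if $\xi$ is independent of $(V,\lambda)$ and has independent centered complex Gaussian entries of variance $N^{-20}$.*

*Proof.* Outside an event of probability $C/N$ we have $\|V^{\pm1}\|\le N^3$, $\|A\|_{\rm HS}\le N^2$, and $|\lambda_i\pm\lambda_j|\ge1/N$ for all $i\ne j$. These bounds follow from Lemma 2, Markov's inequality, and Lemma 1(b), respectively. At such a point, the shift changes the logarithm of the density in Lemma 1(d) by at most $CN^8|\xi|\le C/N$. This proves the first claim. The Gaussian vector satisfies $|\xi|\le N^{-9}$ with probability at least $1-1/N$, which gives the second. ∎

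## IV. Lower bound on the energy levels

Let $\pi_U$ be the signed permutation that multiplies $\sigma_j$ by the sign of $U_j$ and sorts the entries by increasing $|U_j|$. It is uniformly distributed.

By the Dvoretzky-Kiefer-Wolfowitz inequality, with probability at least $1-2e^{-N/\log^2N}$ the $j$th smallest of the $|U_i|$ is within $1/\log N$ of $j/n$ for every $j$. On that event,

$$
\big|\tfrac12\Lambda\,\sigma\cdot U-\Lambda\varepsilon(\pi_U\sigma)\big|\le N\qquad\text{for all }\sigma. \tag{9}
$$

The numbers $\frac12\Lambda\,\sigma\cdot U$ are the eigenvalues of $4\hat h$.

Diagonal matrices commute, so Eq. (6) gives

$$
\hat A^{-1}=\hat O\,e^{\hat h}\,K\,e^{-\hat h}\,\hat O^{-1},\qquad K=\hat Y\operatorname{diag}(z_\sigma^{-1})\,\hat Y^{-1}.
$$

After the Gaussian shift of Lemma 3, each $z_\sigma$ has modulus below $e^{-N}$ with probability at most $4N^{20}e^{-2N}$. A union bound and Lemma 3 show that $\min_\sigma|z_\sigma|\ge e^{-N}$ with probability tending to one. Together with Lemma 2, Eq. (4), and Markov's inequality, this gives $\|K\|\le e^{\Delta}$ with probability tending to one.

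By Eq. (9), each of $e^{\pm\hat h}$ is a matrix of norm at most $e^{(w+N)/4}$ plus a matrix of rank at most $m(w)$. Hence, for all $w$ simultaneously,

$$
\mathcal N\big(\hat A^{-1},e^{(w+N)/2+\Delta}\big)\le2m(w).
$$

Take $w=\Lambda\max(\varepsilon_i,0)+2N$. Equation (3) gives $2m(w)\le m(w-N)<i$. We conclude that

$$
\log E_i\ge-\Lambda\max(\varepsilon_i,0)-C\Delta\qquad\text{for all }i. \tag{10}
$$

## V. Upper bound on the energy levels

We must now show that $\hat A^{-1}=\sum_\sigma z_\sigma^{-1}R_\sigma\tilde R_\sigma^\dagger$ has many large singular values. We first prove that the eigenvectors whose eigenvalues are closest to zero are quantitatively independent. We then isolate their contribution with a rational filter.

Let $\mathcal G$ be the set of $V$ for which $\max_a|v_a|\le N^2$ and the average of $\Psi$ over $U$ is at most $\Delta$. This condition does not involve $\lambda$. By Lemma 2, $\mathbb P(V\in\mathcal G)\to1$. On $\mathcal G$, Eq. (4) gives $\|\hat V^{\pm1}\|\le2N^N$.

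Fix $w>0$ with $m:=m(w)\ge e^{10\kappa}$, and put $\vartheta^2=e^{w/2-2\Delta}$. For a set $B$ of configurations, let $R_B$ be the matrix with columns $R_\sigma$, $\sigma\in B$, and define $\tilde R_B$ likewise.

### A. Independence of the many-body eigenvectors

**Lemma 4.** *For every $V\in\mathcal G$ there are a matrix $0<P\le1$ and a set $\mathcal B$ of at most $e^{-3\kappa}D$ configurations with the following property. For $\sigma\notin\mathcal B$, the vector $P^{1/2}R_\sigma$ has length at least $\vartheta$, and the corresponding unit vectors $y_\sigma$ satisfy*

$$
\sum_{\sigma,\sigma'\notin\mathcal B}|y_\sigma^\dagger y_{\sigma'}|^2\le2e^{4\kappa}D^2/m. \tag{11}
$$

*The same holds for the $\tilde R_\sigma$, with their own $P$ and $\mathcal B$.*

*Proof.* We first show that $\Psi$ concentrates as a function of $U$. The distance from $v_a$ to the span of any set of other eigenvectors lies in $[N^{-2},N^2]$, because $v_{-a}^T$ is its dual functional.

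Deleting a vector from an ordered list can only increase the remaining Gram-Schmidt lengths. Comparing volumes shows that their product increases by a ratio of two such distances, which is at most $N^4$. Changing one $U_j$ amounts to two deletions and two insertions, so it changes $\Psi$ by at most $C\log N$.

McDiarmid's inequality now gives $\mathbb P_U(\Psi>2\Delta)\le e^{-cN/\log^2N}$. Call $U$ *regular* if $\Psi\le2\Delta$ and Eq. (9) holds. Then $U$ is regular with probability at least $1-e^{-\sqrt N}$.

Each regular $U$ supplies $m$ independent eigenvectors. The matrix $\log X$ is antisymmetric and strictly triangular, so its second quantization strictly raises $\sigma\cdot U$. Thus $\hat X$ is triangular with unit diagonal when the Fock basis is ordered by $\sigma\cdot U$, and all its principal minors equal one. Equation (6) and the Cauchy-Binet formula give

$$
\det(R_B^\dagger R_B)\ge\prod_{\sigma\in B}\prod_jd_j^{\sigma_j}.
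$$

Let $B_U=\{\sigma:\Lambda\varepsilon(\pi_U\sigma)\ge w\}$, a set of size $m$. For regular $U$ and $\sigma\in B_U$, we have $\sum_j\sigma_j\log d_j\ge(w-N)/2-\Delta$. Therefore

$$
\det(R_B^\dagger R_B)\ge(e\vartheta^2)^{|B|}\qquad\text{for all }B\subset B_U. \tag{12}
$$

Each fixed $\sigma$ belongs to $B_U$ with probability exactly $m/D$.

Now set $p=me^{-4\kappa}$ and minimize, over $0<P\le1$, the function

$$
\mathcal I(P)=\frac1D\sum_\sigma\log\big(\vartheta^2+R_\sigma^\dagger PR_\sigma\big)-\frac1p\log\det P .
$$

A minimizer exists because $\mathcal I\to\infty$ as $\det P\to0$. Comparing it with $P=1$ gives

$$
-\log\det P\le p\log(1+4N^{2N}/\vartheta^2)\le pN^2 .
$$

Let $\mathcal B=\{\sigma:R_\sigma^\dagger PR_\sigma<\vartheta^2\}$. For regular $U$ and $B=B_U\cap\mathcal B$, Hadamard's inequality and $P\le1$ give

$$
\vartheta^{2|B|}\ge\det(R_B^\dagger PR_B)\ge\det P\,\det(R_B^\dagger R_B).
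$$

By Eq. (12), $|B|\le-\log\det P\le pN^2$. Averaging over $U$, we find $m|\mathcal B|/D\le me^{-\sqrt N}+pN^2$. Hence $|\mathcal B|\le e^{-3\kappa}D$.

Finally, for a unit vector $y$, the matrices $P^{1/2}(1-t\,yy^\dagger)P^{1/2}$ are admissible for small $t\ge0$. The derivative of $\mathcal I$ along them is nonnegative at $t=0$, that is,

$$
\frac1D\sum_\sigma\frac{|y^\dagger P^{1/2}R_\sigma|^2}{\vartheta^2+R_\sigma^\dagger PR_\sigma}\le\frac1p .
$$

So $\sum_{\sigma\notin\mathcal B}|y^\dagger y_\sigma|^2\le2D/p$. Summing over $y=y_{\sigma'}$ proves Eq. (11).

For the left eigenvectors, $\hat X$ is replaced by $(\hat X^{-1})^\dagger$, $d$ by $d^{-1}$, and $B_U$ by $-B_U$. ∎

### B. Eigenvalues of the charge close to the origin

Put $\nu=me^{-9\kappa}$ and $r=\sqrt{\nu/D}$, so that $\nu\ge e^\kappa$ and $r\le e^{-4\kappa}$. Define

$$
\mathcal S_0=\{\sigma:\sigma_1=1,\ |z_\sigma|\le r\},\qquad \mathcal S=\{\sigma:\sigma_1=1,\ |z_\sigma|\le e^\kappa r\}.
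$$

The condition $\sigma_1=1$ removes the correlation $z_{-\sigma}=-z_\sigma$.

**Lemma 5.** *Outside an event of probability $CN^{-\delta}$, the following hold whenever $V\in\mathcal G$.*

*(a) $|\mathcal S_0|\ge\nu N^{-6}$.*

*(b) Each of $R_{\mathcal S}$ and $\tilde R_{\mathcal S}$ has at most $\nu e^{-\kappa/2}$ singular values below $\vartheta/\sqrt2$.*

*Proof.* Part (a) is proved in Appendix B. For part (b), Lemma 3 allows us to fix $(V,\lambda)$ with $V\in\mathcal G$ and to use only the randomness of the Gaussian shift $\xi$. The objects in Lemma 4 do not depend on $\xi$.

Let $p_0=4N^{20}e^{2\kappa}r^2$. A given $\sigma$ lies in $\mathcal S$ with probability at most $p_0$. For distinct $\sigma,\sigma'$ with first entry $1$, the two numbers $(z_\sigma\pm z_{\sigma'})/2$ depend on disjoint nonempty sets of the $\xi_j$. Hence both configurations lie in $\mathcal S$ with probability at most $p_0^2$.

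Let $G$ be the Gram matrix of the $y_\sigma$ with $\sigma\in\mathcal S\setminus\mathcal B$. Lemma 4 gives

$$
\big\langle|\mathcal S\cap\mathcal B|+4\|G-1\|_{\rm HS}^2\big\rangle_\xi\le p_0e^{-3\kappa}D+8p_0^2e^{4\kappa}D^2/m\le CN^{40}\nu e^{-\kappa}.
$$

By Markov's inequality, the averaged quantity is at most $\nu e^{-\kappa/2}$ with probability at least $1-1/N$.

The matrix $G$ has at most $4\|G-1\|^2_{\rm HS}$ eigenvalues below $1/2$. Consider coefficient vectors $x$ that vanish on $\mathcal B$ and for which $(x_\sigma|P^{1/2}R_\sigma|)_\sigma$ is orthogonal to the corresponding eigenvectors. They form a subspace of codimension at most $\nu e^{-\kappa/2}$, and on it

$$
|R_{\mathcal S}x|\ge|P^{1/2}R_{\mathcal S}x|\ge\vartheta|x|/\sqrt2 .
$$

The same argument applies to $\tilde R_{\mathcal S}$. ∎

### C. From eigenvectors to singular values

Let $A_\zeta$ be obtained from $A$ by replacing $\lambda_1$ with $\lambda_1-2\zeta$ at fixed $V$. This shifts $z_\sigma$ to $z_\sigma-\zeta$ whenever $\sigma_1=1$. We discard the finitely many $\zeta$ for which $\hat A_\zeta$ is singular, and call $\zeta$ *good* if

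$$
\mathcal N\big(\hat A_\zeta^{-1},e^{w/2-3\Delta}\big)\ge me^{-10\kappa}. \tag{13}
$$

Assume that $V\in\mathcal G$ and that both conclusions of Lemma 5 hold. Take any $\mu=\lceil N^{4/5}\rceil$ points $\zeta_l$ in the disk $|\zeta|\le r$, at mutual distances at least $r/N$. We claim that one of them is good.

Consider the rational function

$$
F(z)=\prod_{l=1}^\mu\frac{2r}{z-\zeta_l}=\sum_{l=1}^\mu\frac{b_l}{z-\zeta_l},\qquad |b_l|\le(2N)^\mu .
$$

It satisfies $|F|\ge1$ for $|z|\le r$. For $|z|>e^\kappa r$, it satisfies $|F|\le(4e^{-\kappa})^\mu\le\exp(-N^{21/20}/2)$.

The projection $\Pi=\sum_{\sigma_1=1}R_\sigma\tilde R_\sigma^\dagger$ equals $\frac12\gamma(v_1)\gamma(v_{-1})$, so $\|\Pi\|\le N^4$. By Eq. (5),

$$
\mathcal F:=\sum_{\sigma_1=1}F(z_\sigma)R_\sigma\tilde R_\sigma^\dagger=\sum_{l=1}^\mu b_l\,\hat A_{\zeta_l}^{-1}\,\Pi . \tag{14}
$$

The terms with $\sigma\notin\mathcal S$ sum to a matrix of norm at most $4N^{2N}\exp(-N^{21/20}/2)<\vartheta^2/4$. The remaining terms sum to $R_{\mathcal S}\operatorname{diag}(F(z_\sigma))\tilde R_{\mathcal S}^\dagger$. Its nonzero singular values are those of

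$$
(R_{\mathcal S}^\dagger R_{\mathcal S})^{1/2}\,\operatorname{diag}(F(z_\sigma))\,(\tilde R_{\mathcal S}^\dagger\tilde R_{\mathcal S})^{1/2}.
$$

The middle factor does not shrink vectors supported on $\mathcal S_0$. Each outer factor stretches by at least $\vartheta/\sqrt2$ on a subspace of codimension at most $\nu e^{-\kappa/2}$. Imposing all three conditions, we find at least $|\mathcal S_0|-2\nu e^{-\kappa/2}$ singular values of size at least $\vartheta^2/2$. Hence

$$
\mathcal N(\mathcal F,\vartheta^2/4)\ge\nu N^{-7}.
$$

Now apply Weyl's inequality to the right side of Eq. (14). Since $4\mu N^4(2N)^\mu\le e^N$, some $l$ satisfies $\mathcal N(\hat A_{\zeta_l}^{-1},\vartheta^2e^{-N})\ge\nu N^{-8}$. This implies Eq. (13) and proves the claim.

It follows that the points of the disk that are not good can be covered by fewer than $\mu$ disks of radius $r/N$. They fill at most a fraction $\mu/N^2\le1/N$ of its area.

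Choose $\zeta$ uniformly in the disk, independently of everything else. By Lemma 5, the probability that $V\in\mathcal G$ and $\zeta$ is not good is at most $CN^{-\delta}$. Since $2r\le N^{-9}$, Lemma 3 transfers this bound from $A_\zeta$ to $A$:

$$
\mathbb P\Big(V\in\mathcal G,\ \ \mathcal N\big(\hat A^{-1},e^{w/2-3\Delta}\big)<m(w)e^{-10\kappa}\Big)\le CN^{-\delta}. \tag{15}
$$

We take a union bound over the $O(\log N)$ positive multiples $w$ of $N$ with $m(w)\ge e^{10\kappa}$. Two cases remain.

- If $\Lambda\varepsilon_i>2N$, choose the multiple $w$ in $(\Lambda\varepsilon_i-2N,\Lambda\varepsilon_i-N]$. Equation (3) gives $m(w)\ge e^{10\kappa}i$, and Eq. (15) yields $\log E_i\le-\Lambda\varepsilon_i+C\Delta$.
- If $\Lambda\varepsilon_i\le2N$, it is enough to use $E_i\le(\sum|\ell_{ij}|)^2\le N^3$, which holds with probability at least $1-1/N$.

Together with Eq. (10), this proves the theorem. ∎

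## VI. Number of low-lying levels and comparison with the $Q$-Laguerre density

The theorem reduces the counting of low-lying levels to the thermodynamics of free fermions.

**Corollary.** *Under the assumptions of the theorem, for fixed $0<\theta<1/8$,*

$$
\frac1N\log\#\big\{i:E_i\le(k^2N)^{-\theta N}\big\}\longrightarrow s(\theta)=\inf_{\beta\ge0}\Big[\frac12\int_0^1\log(2\cosh\beta u)\,\mathrm du-2\beta\theta\Big] \tag{16}
$$

*in probability. For fixed $\theta>1/8$, with probability tending to one there is no such level.*

*Proof.* By Eq. (2), the count lies between $m(\theta N\Lambda+\Delta)$ and $m(\theta N\Lambda-\Delta)$, and $\Delta=o(N\Lambda)$. Both vanish if $\theta>1/8$. Otherwise we use

$$
\sum_\sigma e^{2\beta\varepsilon(\sigma)}=\prod_{j=1}^n2\cosh(\beta j/n).
$$

The logarithm of this product, divided by $N$, converges to the smooth function $\frac12\int_0^1\log(2\cosh\beta u)\,\mathrm du$. The Gärtner-Ellis theorem and the continuity of $s$ give Eq. (16). ∎

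The bracket in Eq. (16) can be rewritten as

$$
2\beta\Big(\frac18-\theta\Big)+\frac12\int_0^1\log\big(1+e^{-2\beta u}\big)\,\mathrm du .
$$

This shows that $s(\theta)>0$ for $\theta<1/8$. For large $\beta$ the second term is asymptotic to $\pi^2/(48\beta)$, so

$$
s(\theta)\sim\pi\sqrt{\frac{1/8-\theta}{6}}\qquad(\theta\to1/8).
$$

The entropy thus has a square-root onset above the ground state, but in the variable $\log E$.

At the other end, $s(\theta)\to\frac12\log2$ as $\theta\to0$. Hence, for every fixed $x<1$, the lowest $D^x$ levels are all superexponentially small, and Eq. (2) gives their logarithms with relative error $o(1)$.

Now consider any approximate spectral density bounded by $e^{O(N)}E^{\alpha-1}$, with fixed $\alpha>0$. It predicts $o(1)$ levels below $(k^2N)^{-\theta N}$, while the true number is $e^{Ns(\theta)+o(N)}$. This applies to the Marchenko-Pastur density.

It also applies to the $Q$-Laguerre density proposed for the circular model. By the product formula in Ref. [6], for $0<Q<1$ that density is at most a Marchenko-Pastur density times

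$$
\prod_{j\ge1}\big[1-1/\cosh(j\log Q)\big]^{-2}\le e^{C/|\log Q|},
$$

and $1-Q$ is of order $1/N$ for $\hat q=2$.

## VII. Outlook and conclusions

Several questions remain open. The error in Eq. (2) is too large to resolve individual spacings, so we have not identified the local statistics at the hard edge. Nor have we determined the subleading term in $\log E_1$. It would be needed for a comparison with the sizes $N\le34$ studied in Ref. [6], about which our theorem makes no quantitative claim.

The proof uses the single-particle structure of one quadratic charge. It says nothing about $\hat q\ge3$, where the numerical evidence supports random matrix behavior, or about several charges. The regime of $k$ close to $N^{-1/2}$, where $\log(k^2N)$ ceases to be large, is also outside its scope.

To summarize, we have determined the low-lying spectrum of the single-charge quadratic WSYK model on the scale $\log E\sim N\log N$, for $N^{-1/2+\delta}\le k\le1$. The ground-state energy is $(k^2N)^{-N/8+o(N)}$, and the levels above it follow the free-fermion law (2). Although $W$ is interacting, this part of its spectrum is governed by the nonorthogonality of the single-particle eigenvectors of the charge.

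## Appendix A: The complex antisymmetric Gaussian ensemble

In this appendix we prove Lemma 1. The two Jacobians are the standard ones for the Schur and eigenvalue decompositions (see Ref. [17] for the Ginibre case), applied to antisymmetric matrices.

*Jacobians.* For $A=OTO^{-1}$ we have $O^{-1}\mathrm dA\,O=\mathrm dT+[O^{-1}\mathrm dO,T]$. The strictly lower triangular part of this expression is a complex-linear function of the strictly lower triangular part of $O^{-1}\mathrm dO$. This linear map is triangular, with diagonal entries equal, up to sign, to $\lambda_i\pm\lambda_j$ for $i<j$. The Jacobian is therefore $\prod_{i<j}|\lambda_i^2-\lambda_j^2|^2$.

Moreover, $S(A)$ equals $\sum_j(|\lambda_j|^2-\tau\operatorname{Re}\lambda_j^2)$ plus the squared moduli of the $n(n-1)$ free off-diagonal entries of $T$. This proves part (a). It also shows that $\lambda$ has density proportional to

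$$
\prod_{i<j}|\lambda_i^2-\lambda_j^2|^2\prod_je^{-|\lambda_j|^2+\tau\operatorname{Re}\lambda_j^2}. \tag{A1}
$$

For $A=V\operatorname{diag}(\lambda)V^{-1}$, with $V$ taken modulo diagonal matrices, both triangular parts of $V^{-1}\mathrm dV$ are free. The Jacobian is then squared, which proves part (d).

*Determinantal bounds.* Equation (A1) is the squared Slater determinant of the space $\mathcal H$ spanned by $z^{2j}e^{\tau z^2/2}$, $0\le j<n$, in $L^2(e^{-|z|^2}\mathrm d^2z)$. Given $\lambda_1$, the same is true of the remaining points, with $\mathcal H$ replaced by its subspace of functions vanishing at $\lambda_1$.

For such a space, the one-point density is $e^{-|z|^2}\sup_{\|f\|=1}|f(z)|^2$. Let $\varrho$ be the mean density of all $N$ points $\lambda_a$. The two one-point densities are then $\varrho/2$ and $\varrho_1/2$. Thus $\varrho_1\le\varrho$ and $\int(\varrho-\varrho_1)=2$.

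Enlarging the space to all even entire functions, or to all entire functions vanishing at $\lambda_1$, gives

$$
\varrho(z)\le\frac{1+e^{-2|z|^2}}\pi,\qquad \varrho_1(z)\le\frac2\pi\big(1-e^{-|z-\lambda_1|^2}\big). \tag{A2}
$$

For $g\ge-1$, Andréief's identity expresses $\langle\prod_j(1+g(\lambda_j))\rangle$ as the determinant of the compression of $1+g$ to $\mathcal H$. That compression is positive semidefinite, so

$$
\Big\langle\prod_j\big(1+g(\lambda_j)\big)\Big\rangle\le\exp\Big(\frac12\int g\varrho\Big). \tag{A3}
$$

The same argument applies conditionally on $\lambda_1$, which proves part (b). Splitting the integral defining $J$ at $|z-\lambda_1|=1$ and $|z-\lambda_1|=\sqrt N$ gives $J\le2\log N+C$.

*The ellipse.* Put $\chi(x+\mathrm iy)=k^2x^2+y^2/k^2$. Let $\mathcal E=\{\chi\le N\}$, and let $\varrho_0$ equal $1/\pi$ on $\mathcal E$ and zero outside. Then $\int\varrho_0=N$ and $\int\chi\varrho_0=N^2/2$.

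The means of $\operatorname{Tr}A^2$ and $\operatorname{Tr}A^\dagger A$ give

$$
\Big\langle\sum_j\lambda_j^2\Big\rangle=\binom N2\frac\tau{1-\tau^2},\qquad \Big\langle\sum_j|\lambda_j|^2\Big\rangle=\binom N2\frac1{1-\tau^2}-n(n-1).
$$

From these we obtain

$$
\int(\chi-N)(\varrho-\varrho_0)=\frac N4\big(k^{-1}-k\big)^2 .
$$

By Eq. (A2), the negative part of the integrand has integral at most $N/2$. Hence $\int|\chi-N|\,|\varrho-\varrho_0|\le2N/k^2$. The region $|\chi-N|\le\sqrt N/k$ has area $2\pi\sqrt N/k$, and $|\varrho-\varrho_0|\le2/\pi$ everywhere. It follows that

$$
\int|\varrho-\varrho_0|\le\frac{6\sqrt N}k\le6N^{1-\delta},\qquad \mathbb P\Big(\max_j\chi(\lambda_j)>N^{2-\delta}\Big)\le CN^{-\delta}. \tag{A4}
$$

*The mean of $|J-\Lambda|$.* Up to a bounded error,

$$
J=\int_{|z-\lambda_1|>1}\frac{\varrho(z)}{|z-\lambda_1|^2}\,\mathrm d^2z ,
$$

and $\lambda_1$ has density $\varrho/N$. Any such integral against a bounded density of mass $N$ is $O(\log N)$. By Eq. (A4), replacing $\varrho$ with $\varrho_0$ in both places changes $\langle|J-\Lambda|\rangle$ by $O(N^{-\delta}\log N)$.

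After this replacement, the integral is at most $\Lambda+C$, because $\mathcal E$ lies in a strip of half-width $k\sqrt N=e^{\Lambda/2}$.

For the lower bound, write $\chi(\lambda_1)=Nu^2$ with $0\le u<1$. By convexity, $\mathcal E$ contains the disk of radius $(1-u)k\sqrt N$ around $\lambda_1$. The integral is therefore at least $\Lambda+2\log(1-u)$. Since $\int_0^1u\,|\log(1-u)|\,\mathrm du$ is finite, part (c) follows. ∎

## Appendix B: Counting eigenvalues of the charge near the origin

In this appendix we prove Lemma 5(a). Identify $\mathbb C$ with $\mathbb R^2$, and put $r_0=r/N$ and $\Phi(t)=\prod_j\cos(t\cdot\lambda_j)$. Then

$$
\sum_\sigma e^{-|z_\sigma|^2/r_0^2}=\frac{\nu}{\pi N^2}\int e^{-r_0^2|t|^2}\Phi(t)\,\mathrm d^2t. \tag{B1}
$$

The terms with $|z_\sigma|>r$ contribute at most $De^{-N^2}$. Exactly half of the other configurations have $\sigma_1=1$. It therefore suffices to show that the integral is at least $N^{-3}$ with probability at least $1-CN^{-\delta}$.

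Define $\|t\|=\max_{z\in\mathcal E}t\cdot z$. The set $\{\|t\|\le u\}$ has area $\pi u^2/N$, and $|t\cdot z|\le\|t\|\sqrt{\chi(z)/N}$. With $t_0=N^{-1/2}\log N$, we split the integral into three regions.

*Region $\|t\|\le t_0$.* By Eq. (A4), we may assume that $\chi(\lambda_j)\le N^{2-\delta}$ for all $j$. Then $|t\cdot\lambda_j|<1$, so $\Phi>0$. For $\|t\|\le1/N$ we also have $\Phi\ge1-\frac12\sum_j(t\cdot\lambda_j)^2\ge\frac12$. This region thus contributes at least $\frac32N^{-3}$.

*Region $\|t\|>t_0$, $|t|\le N^{11}$.* On $\mathcal E$, the function $1-|\cos(t\cdot z)|$ is at most $\min(1,\|t\|^2)$. Its mean over $\mathcal E$ is at least $c\min(1,\|t\|^2)$, as one sees by mapping $\mathcal E$ linearly onto the unit disk. Equations (A3) and (A4) give

$$
\langle|\Phi(t)|\rangle\le e^{-cN\min(1,\|t\|^2)}\le e^{-c\log^2N}.
$$

By Markov's inequality, this region contributes at most $N^{-4}$ in absolute value, with probability at least $1-1/N$.

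*Region $|t|>N^{11}$.* Apply the Gaussian shift of Lemma 3. Writing each product of two cosines as a sum, we find

$$
\big|\langle\Phi(t)\Phi(t')\rangle_\xi\big|\le\Big[\tfrac12e^{-|t+t'|^2/4N^{20}}+\tfrac12e^{-|t-t'|^2/4N^{20}}\Big]^n .
$$

At least one of $|t\pm t'|$ exceeds $N^{11}$, so the right side is at most $2/D$. If both do, it is at most $e^{-N^2}$. The second moment of the contribution of this region is therefore at most

$$
\frac{4\pi^2N^{22}}{Dr_0^2}+\frac{\pi^2e^{-N^2}}{r_0^4}\le CN^{24}e^{-\kappa},
$$

where we used $Dr_0^2=\nu/N^2\ge e^\kappa/N^2$. By Chebyshev's inequality and Lemma 3, the contribution is at most $N^{-4}$ in absolute value, with probability at least $1-C/N$.

Adding the three regions bounds the integral in Eq. (B1) below by $N^{-3}$, as required. ∎
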